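\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Agents Not Worth Manipulating:\\ On the Regret of Truthful Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolumbus and Nisan showed that a user who lets a regret-minimizing agent play a repeated game for her can profit by lying to that agent about her utilities. We ask how much regret a platform must accept if it wants to supply agents that no user ever wishes to lie to, and we give the exact answer. With $n$ users, $m$ actions each, and utilities in $[0,1]$, the least achievable per-round regret is $(1-\frac1n)(1-\frac1m)$. It is attained by agents that learn nothing: they take turns, one best-replying to uniform play while the others play uniformly at random. The lower bound covers arbitrary algorithms, even if they pool their information. We also determine all achievable vectors of individual regrets, and show that tolerating a gain of $\gamma$ from lying saves at most $O(1/\log(1/\gamma))$ in regret, uniformly in $n$ and $m$, and that this order is tight. When guarantees are relative to the scale of the utilities, charging the users does not help.
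\end{abstract}

\section{Introduction}

Consider a platform on which sellers, advertisers, or traders compete, and which provides each of them with a software agent. A user tells her agent how much she values each possible outcome, and the agent then acts for her over many rounds. The platform would like to make two promises to its users. The first is that the agent plays well for the values it was given. The second is that the user can simply enter her real values.

The standard way to make the first promise is to use a regret-minimization algorithm \cite{CBL}. Kolumbus and Nisan \cite{KN} showed that doing so breaks the second. They defined the \emph{meta-game} in which users choose what to declare to their agents, and called it \emph{manipulation-free} if truthful declarations form a Nash equilibrium. They then exhibited simple games, including $2\times2$ games with a dominant strategy, that fail to be manipulation-free under every choice of regret-minimizing algorithms.

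That analysis keeps the first promise and studies what the users do. A platform could instead keep the second promise and weaken the first. It is free to design the algorithms, and it might hope that a few percent of regret would pay for removing the incentive to lie. Our question is therefore: \textbf{How small can the regret of agents be, if their meta-game is to be manipulation-free in every game?}

There is a trivial benchmark. An agent with $m$ actions that ignores its user and plays uniformly at random has per-round regret at most $1-1/m$, and nobody gains by lying to it. An ordinary learning agent eliminates all of this regret. Call the fraction that an agent is guaranteed to eliminate its user's \emph{control share}.

Our main result is that manipulation-free agents have only one unit of control to distribute among all their users. Any division of this unit can be implemented by letting the agents take turns, and no design, however elaborate, can produce more. Thus the best common regret bound for $n$ users is exactly
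\[
\Big(1-\frac1n\Big)\Big(1-\frac1m\Big).
\]
For $2\times2$ games it is $1/4$. For two users with many actions it approaches $1/2$. With many users, the guarantee of manipulation-free agents is barely better than that of random play.

The obstacle has nothing to do with the difficulty of learning. The only declarations for which our lower bound uses the regret guarantee are instructions of the form ``all I care about is that you play action $d$.'' When $m$ is large, manipulation-free agents cannot promise every user to follow such an instruction much more than a $1/n$ fraction of the time.

We then examine two ways in which a platform might try to escape the bound: tolerating a small gain from lying, and charging fees that depend on the declarations. All the lower bounds come from one elementary inequality, which says that the powers of two users add up when their declarations are exactly opposed.

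\section{The Model}

We use the meta-game of \cite{KN} for finite games, with unrestricted parameter spaces.

\begin{definition}
A \emph{system of agents} consists of the following.
\begin{itemize}[leftmargin=14pt,itemsep=2pt]
\item {\bf Actions}: There are $n$ users. The agent of user $i$ has a set $A_i$ of $m_i\ge2$ actions. We write $A=A_1\times\dots\times A_n$.
\item {\bf Declarations}: User $i$ declares a utility function $u_i\in\R^A$. Its \emph{range} is $\osc(u_i)=\max u_i-\min u_i$, and its expectation under a distribution $\sigma\in\Delta(A)$ is $u_i\cdot\sigma$.
\item {\bf Algorithms}: Given $u=(u_1,\dots,u_n)$, the agents play for $T$ rounds. They may use any algorithms, and may communicate and share randomness.
\item {\bf Outcome Rule}: $f(u)\in\Delta(A)$ is the expected empirical distribution of their play.
\end{itemize}
\end{definition}

Everything below depends only on the outcome rule $f$, which may be any function. We do not assume that it is continuous, symmetric, or efficient.

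\begin{definition}\label{def:main}
The agents have \emph{regret bounds} $\rho_1,\dots,\rho_n$ if for all $u$, all $i$, and all $d\in A_i$,
\[
\E_{a\sim f(u)}\big[u_i(d,a_{-i})-u_i(a)\big]\le\rho_i\osc(u_i).
\]
They are \emph{$\gamma$-manipulation-free} if for all $u$, all $i$, and all $u_i'$,
\[
u_i\cdot f(u_i',u_{-i})\le u_i\cdot f(u)+\gamma\osc(u_i).
\]
When $\gamma=0$ we call them \emph{manipulation-free}. The \emph{control share} of user $i$ is
\[
w_i=1-\frac{\rho_i}{1-1/m_i}.
\]
\end{definition}

With $\gamma=0$ this is the notion of \cite{KN}, required for every profile of true utilities. A footnote in \cite{KN} suggests studying this requirement, which is truthfulness in the sense of mechanism design.

Our lower bounds carry over to the usual variants of these definitions. First, a bound on the expected realized regret, on the regret against adversarial opponents, or on the swap regret implies the same bound in Definition~\ref{def:main}. Second, agents that accept only utilities in $[0,1]$, and have additive guarantees $\rho_i$ and $\gamma$, fit the definition once each declaration $u_i$ is replaced by
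\[
\hat u_i=(u_i-\min u_i)/\osc(u_i),\qquad\text{with }\hat u_i=0\text{ if $u_i$ is constant.}
\]
Third, if the guarantees hold only in the limit $T\to\infty$, at a rate that may depend on the declarations, then they hold exactly for any pointwise cluster point of the outcome rules. One exists by Tychonoff's theorem.

The proofs of all results appear in the appendices.

\section{Turn-Taking Agents}

We start with $2\times2$ games with utilities in $[0,1]$. In odd rounds, let the column agent toss a coin and let the row agent play the row with the higher declared average. In even rounds, exchange the roles. The row user's declaration matters only in odd rounds. There it cannot affect the column agent, and the truth already produces her best reply. Her regret is at most $0$ in odd rounds and at most $1/2$ in even rounds, so it is at most $1/4$ overall.

Making both agents active in the same round destroys this property. Suppose that the row user's utilities are $(1,0)$ in the top row and $(0.6,0.6)$ in the bottom row, and that the column agent chooses left. Her agent chooses the bottom row, and she would rather lie.

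In general, fix weights $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$. In a $\lambda_i$ fraction of the rounds agent $i$ alone is \emph{active}, and in any remaining rounds nobody is. An active agent plays a best reply to uniform play, and the other agents play uniformly. We call these \emph{turn-taking agents}.

\begin{proposition}\label{prop:turn}
Turn-taking agents are manipulation-free and have regret bounds $\rho_i=(1-\lambda_i)(1-1/m_i)$. That is, they give user $i$ the control share $\lambda_i$.
\end{proposition}

These agents do not need to communicate. The same bounds hold for swap regret, and a small modification secures the regret bounds against arbitrary opponents, up to a vanishing term. See Appendix~\ref{app:turn}.

\section{Manipulation-Free Agents}\label{sec:exact}

Turn-taking looks wasteful, since each agent spends most of its time ignoring its user. We first explain informally why the waste cannot be avoided in $2\times2$ games.

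Choose a row $d_1$ and a column $d_2$ at random, and let $v$ be the utility function that equals $1$ on this row and on this column, and $0$ in the one remaining cell. If neither user declares anything related to $v$, its expected value is $3/4$. Suppose that user $i$ alone declares $v$. She does at least as well as if she had instructed her agent to play $d_i$, and that instruction raises the expected value of $v$ by at least $w_i/4$. If these two effects add up when both users declare $v$, then $3/4+(w_1+w_2)/4\le1$, and so $w_1+w_2\le1$.

In general such effects need not add up: two users may each be able to bring about the same improvement. They do add up if we measure them from a starting point at which the users declare opposite utilities, $b$ and $-b$. For a suitable random $b$, on average and up to an arbitrarily small error,
\begin{equation}\label{eq:add}
v\cdot f(v,v)+v\cdot f(b,-b)\ \ge\ v\cdot f(v,-b)+v\cdot f(b,v).
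\end{equation}

To see where this comes from, let the users declare $b+sv$ and $-b-rv$, and let $x(s,r)$ and $y(s,r)$ be the resulting expectations of $b$ and of $v$. The first user wants $x+sy$ to be large, and the second wants $x+ry$ to be small. They behave like a buyer and a seller of the good $y$, with $x$ in the role of money. If the rule is smooth, their first-order conditions give $(s-r)\,\partial_s\partial_r y=0$. This is the separability behind the posted-price theorem of Hagerty and Rogerson \cite{HR}. Integrating over $s>0>r$ gives \eqref{eq:add}. Lemma~\ref{lem:line} in Appendix~\ref{app:lower} proves a discrete version that needs no smoothness and controls what happens on the diagonal $s=r$.

Several users who make the same declaration can be treated as a single user. We can therefore apply \eqref{eq:add} repeatedly, adding one user at a time. This yields a complete characterization.

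\begin{theorem}\label{thm:exact}
For any number of users and any action sets, manipulation-free agents with regret bounds $\rho_1,\dots,\rho_n$ exist if and only if
\[
\sum_{i=1}^n\max\{w_i,0\}\le1 .
\]
In particular, if every agent has $m$ actions, then the least common regret bound of manipulation-free agents is $(1-\frac1n)(1-\frac1m)$.
\end{theorem}

For example, if manipulation-free agents promise zero regret to one user, they cannot promise any other user a better bound than that of uniform play.

\section{Nearly Manipulation-Free Agents}

Users may not bother to lie for a tiny gain, so it matters whether Theorem~\ref{thm:exact} is stable. It is, with an error that does not depend on the numbers of actions.

\begin{theorem}\label{thm:robust}
If the agents are $\gamma$-manipulation-free, then for every set $I$ of users,
\[
\sum_{i\in I}w_i\le1+200\cdot4^{|I|}\,\gamma^{1/8}.
\]
\end{theorem}

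We have not optimized the constants, but an exponential dependence on the number of users is necessary. Suppose that each agent has two actions, and try to run turn-taking with the infeasible weights $\lambda_i=2/n$. The result is a signed measure whose negative part has mass at most $e^{-n/8}$. Removing that part gives agents whose control shares add up to nearly $2$, and to which lying is only exponentially profitable, with a gain of at most $2e^{-n/8}$. Together with Theorem~\ref{thm:robust}, this example determines how much regret a small tolerance can save.

\begin{theorem}\label{thm:log}
Let $\rho^*(n,m,\gamma)$ be the infimum of the common regret bounds of $\gamma$-manipulation-free agents for $n$ users with $m$ actions each. As $\gamma\to0$,
\[
\sup_{n,m\ge2}\Big[\Big(1-\frac1n\Big)\Big(1-\frac1m\Big)-\rho^*(n,m,\gamma)\Big]=\Theta\Big(\frac1{\log(1/\gamma)}\Big).
\]
\end{theorem}

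\section{Agents That Charge Fees}

The usual remedy for misreporting is money. For example, VCG payments make it truthful for the agents to play a profile that maximizes the sum of the declared utilities. One may hope that some other fees make low regret truthful.

Suppose that user $i$ pays an expected per-round fee $p_i(u)\in\R$, with no budget or participation constraints. The agents are \emph{$\gamma$-manipulation-free with fees} if for all $u$, $i$, and $u_i'$,
\[
u_i\cdot f(u_i',u_{-i})-p_i(u_i',u_{-i})\le u_i\cdot f(u)-p_i(u)+\gamma\osc(u_i).
\]
Regret is measured as before and does not count the fees.

\begin{theorem}\label{thm:fees}
Theorems \ref{thm:exact}, \ref{thm:robust}, and \ref{thm:log} remain true when fees are allowed.
\end{theorem}

Here it matters that declarations of all scales are accepted and that the guarantees are relative to their range. With fees, agents for utilities in $[0,1]$ cannot be extended by normalizing the declarations, and Theorem~\ref{thm:fees} makes no claim about them.

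\section{Further Related Work}

The closest work is \cite{KN}, whose examples rule out manipulation-free agents with vanishing regret. Its companion paper \cite{KNauction} finds both manipulable and truthful meta-games in auctions, where declarations are restricted to valuations. Dube \cite{Dube} studies a principal's incentive to be truthful with her own proxy through a notion of within-range regret. Our regret benchmark is the standard one and includes every action of the game. To our knowledge, the least regret compatible with truthful declarations has not been studied before.

On the positive side, Kearns, Pai, Roth, and Ullman \cite{KPRU} use differentially private regret minimization to obtain approximate equilibria with approximate incentive guarantees in large games, where each player has little effect on the others. Our bounds describe what happens without such an assumption. A different line of work asks whether a learner can be exploited by an \emph{opponent} who chooses her actions or her algorithm strategically \cite{BSV,CFLW,DSS}. In two-player games, low swap regret limits such exploitation \cite{DSS}. It gives no protection against the manipulations considered here.

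An outcome rule is a randomized voting rule with cardinal ballots, and Theorem~\ref{thm:exact} is a relative of the random-dictatorship theorems. Gibbard showed that strategyproof ordinal rules \cite{G77}, and straightforward game forms with finitely many strategies \cite{G78}, are mixtures of rules that consult one voter and rules that choose between two fixed alternatives. Turn-taking is a mixture of the first kind, and his decomposition suggests the leading term $1-1/n$. It does not cover rules that vary continuously with the declared numbers, as learning algorithms do; see the discussion in \cite{FM}. The classical results for such rules assume unanimity \cite{Hylland} or smoothness \cite{BBS}, and a regret bound implies neither. Our proof uses no decomposition of the rule. It takes from \cite{HR} the separability argument described in Section~\ref{sec:exact}. The view of control over one's own coordinate as a right that may conflict with other requirements goes back to Sen \cite{Sen}.

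\section{Conclusion}

The manipulations found in \cite{KN} cannot be removed by a modest sacrifice in performance. Agents that are safe to be honest with in all games must divide a single unit of control among their users, and taking turns is an optimal way to do so. A platform that wants better guarantees has to restrict the games or the declarations, or accept that lying will sometimes pay.

Two questions remain open. We do not know whether fees help when utilities have a known common bound and regret is measured additively. We also do not know the full trade-off between regret and the gain from lying when that gain is a constant, even for two users.

\begin{thebibliography}{99}\small

\bibitem{BBS} Barber\`a, S., Bogomolnaia, A., van der Stel, H.: Strategy-proof probabilistic rules for expected utility maximizers. Mathematical Social Sciences 35(2), 89--103 (1998)

\bibitem{BSV} Brown, W., Schneider, J., Vodrahalli, K.: Is learning in games good for the learners? In: NeurIPS (2023)

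\bibitem{CBL} Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)

\bibitem{CFLW} Collina, N., Fullerton, E.J., Liu, J., Weinberg, S.M.: Non-manipulability and approachability beyond two-player games. arXiv:2611.33562 (2026)

\bibitem{DSS} Deng, Y., Schneider, J., Sivan, B.: Strategizing against no-regret learners. In: NeurIPS (2019)

\bibitem{Dube} Dube, T.: When is delegated play truthful? Within-range regret and the trilemma of aligned delegation. arXiv:2607.14357 (2026)

\bibitem{FM} Filos-Ratsikas, A., Miltersen, P.B.: Truthful approximations to range voting. In: WINE (2014), arXiv:1307.1766

\bibitem{G77} Gibbard, A.: Manipulation of schemes that mix voting with chance. Econometrica 45(3), 665--681 (1977)

\bibitem{G78} Gibbard, A.: Straightforwardness of game forms with lotteries as outcomes. Econometrica 46(3), 595--614 (1978)

\bibitem{HR} Hagerty, K.M., Rogerson, W.P.: Robust trading mechanisms. Journal of Economic Theory 42(1), 94--107 (1987)

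\bibitem{Hylland} Hylland, A.: Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript (1980)

\bibitem{KPRU} Kearns, M., Pai, M., Roth, A., Ullman, J.: Mechanism design in large games: Incentives and privacy. In: ITCS (2014)

\bibitem{KNauction} Kolumbus, Y., Nisan, N.: Auctions between regret-minimizing agents. In: Proceedings of the ACM Web Conference, pp. 100--111 (2022)

\bibitem{KN} Kolumbus, Y., Nisan, N.: How and why to manipulate your own agent: On the incentives of users of learning agents. In: NeurIPS (2022), arXiv:2112.07640

\bibitem{MP} Monnot, B., Piliouras, G.: Limits and limitations of no-regret learning in games. The Knowledge Engineering Review 32 (2017)

\bibitem{Sen} Sen, A.: The impossibility of a Paretian liberal. Journal of Political Economy 78(1), 152--157 (1970)

\end{thebibliography}

\appendix

\section{Turn-Taking Agents}\label{app:turn}

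\begin{proof}[Proof of Proposition~\ref{prop:turn}]
Let $U$ and $U_{-i}$ be the uniform distributions on $A$ and $A_{-i}$, and let $d_i(u_i)$ be a best reply to $U_{-i}$ under $u_i$. The outcome rule is
\begin{equation}\label{eq:turn}
f(u)=\sum_j\lambda_j\,\big(d_j(u_j)\otimes U_{-j}\big)+\Big(1-\sum_j\lambda_j\Big)U .
\end{equation}
Only the $i$th term depends on user $i$'s declaration, and the truth maximizes her utility from that term. Hence the agents are manipulation-free.

In the $i$th term, no deviation of agent $i$ is profitable. In every other term its action is uniform and independent of the other actions. There a deviation to a fixed action $d$ changes nothing with probability $1/m_i$, so it gains at most $(1-1/m_i)\osc(u_i)$. These terms have total weight $1-\lambda_i$.
\end{proof}

Each term of \eqref{eq:turn} is a product distribution, so within it a swap deviation gains no more than the best fixed deviation. The same bound therefore holds for swap regret.

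For rational weights, \eqref{eq:turn} can be realized exactly by a periodic schedule. A period has one stretch for each term. In each stretch the active agent repeats one action, and the other agents run through their joint actions equally often. As in \cite{MP}, let an agent switch permanently to a regret-minimizing algorithm if it sees a departure from this pattern. No declaration causes a departure, so incentives are unchanged. Against arbitrary opponents, each period completed before the switch has a distribution of the form \eqref{eq:turn}, with arbitrary actions in place of $d_j(u_j)$ for $j\ne i$. The proof above applies to these periods. The interrupted period and the rounds after it add $o(1)$ to the per-round regret.

\section{The Lower Bound}\label{app:lower}

For a two-user rule $g:\R^A\times\R^A\to\Delta(A)$, define
\[
\Gamma_g(v,b)=v\cdot\big[g(v,-b)+g(b,v)-g(v,v)-g(b,-b)\big].
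\]
This is the amount by which \eqref{eq:add} fails. The first lemma shows that it is small on average along any long line in direction $v$. It does not use the product structure of $A$.

\begin{lemma}\label{lem:line}
Let $k\ge1$ and $\beta\ge k^2$ be integers, and put $M=k\beta$. Let $g$ be a $\delta$-manipulation-free two-user rule with $\delta\le1/(12M^2)$. If $\osc(v)\le1$ and $\osc(b)\le\beta$, then
\[
\frac1{k^2}\sum_{t=0}^{k^2-1}\Gamma_g(v,b+tv)\le\frac{43}{k}.
\]
\end{lemma}

\begin{proof}
All intervals in this proof are intervals of integers. Put $\ell=k^2$ and $\varepsilon=2M\delta\le1/(6M)$. For $s,r\in[-M,M]$ let
\[
x(s,r)=b\cdot g(b+sv,-b-rv),\qquad y(s,r)=v\cdot g(b+sv,-b-rv).
\]
Any two values of $y$ differ by at most $1$. The declarations $b+sv$ and $-b-rv$ have range at most $2M$, so for all $s',r'\in[-M,M]$,
\begin{align}
x(s',r)+s\,y(s',r)&\le x(s,r)+s\,y(s,r)+\varepsilon,\label{eq:ic1}\\
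x(s,r')+r\,y(s,r')&\ge x(s,r)+r\,y(s,r)-\varepsilon.\label{eq:ic2}
\end{align}
Adding \eqref{eq:ic2} to the same inequality with $r$ and $r'$ exchanged gives
\begin{equation}\label{eq:mono}
y(s,r')-y(s,r)\le2\varepsilon\qquad\text{for }r'\ge r.
\end{equation}

\medskip\noindent\textbf{Step 1: A discrete first-order condition.}
Let $\Delta_1,\Delta_2$ denote forward differences in $s$ and in $r$, and define
\[
e=\Delta_1x+s\,\Delta_1y,\qquad e'=\Delta_2x+r\,\Delta_2y,\qquad z=\Delta_1\Delta_2y .
\]
Then
\begin{equation}\label{eq:key}
(s-r)\,z=\Delta_2e-\Delta_1e'.
\end{equation}
Applying \eqref{eq:ic1} in both directions between $s$ and $s+1$ gives $-\Delta_1y-\varepsilon\le e\le\varepsilon$. Thus $|e|\le\varepsilon+(\varepsilon-e)\le\Delta_1y+3\varepsilon$. In the same way, \eqref{eq:ic2} gives $-\varepsilon\le e'\le\varepsilon-\Delta_2y$, and so $|e'|\le3\varepsilon-\Delta_2y$. These bounds telescope, and $1+6M\varepsilon\le2$. Hence
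\begin{equation}\label{eq:sum}
\sum_{s=-M}^{M-1}|e(s,r)|\le2\ \text{ for every }r,\qquad
\sum_{r=-M}^{M-1}|e'(s,r)|\le2\ \text{ for every }s.
\end{equation}

\medskip\noindent\textbf{Step 2: Rectangles away from the diagonal.}
For a rectangle $R=[s_0,s_1)\times[r_0,r_1)\subseteq[-M,M)^2$, write
\[
Z(R)=\sum_{(s,r)\in R}z(s,r)=y(s_1,r_1)-y(s_0,r_1)-y(s_1,r_0)+y(s_0,r_0).
\]
We claim that
\begin{equation}\label{eq:far}
|Z(R)|\le8/h\qquad\text{if }|s-r|\ge h\ge1\text{ throughout }R .
\end{equation}
Suppose that $R$ is nonempty and that $s>r$ on $R$; the case $s<r$ is symmetric. Divide \eqref{eq:key} by $s-r$ and sum over $R$. Summation by parts gives, for each $s$,
\[
\sum_{r=r_0}^{r_1-1}\frac{\Delta_2e(s,r)}{s-r}
=\frac{e(s,r_1)}{s-r_1+1}-\frac{e(s,r_0)}{s-r_0}
-\sum_{r=r_0+1}^{r_1-1}e(s,r)\Big(\frac1{s-r}-\frac1{s-r+1}\Big).
\]
For each $r$, the coefficient of $e(s,r)$ is largest in absolute value at $s=s_0$. At $s=s_0$ these absolute values add up to $2/(s_0-r_1+1)\le2/h$. By \eqref{eq:sum}, the terms involving $e$ contribute at most $4/h$ in absolute value. Summing by parts in $s$ bounds the terms involving $e'$ in the same way. This proves \eqref{eq:far}.

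\medskip\noindent\textbf{Step 3: Rectangles that touch the diagonal.}
For $t\in[0,\ell)$ let
\[
R_t^-=[0,t)\times[t,\ell),\qquad R_t^+=[t,\ell)\times[0,t),\qquad R_t=[t,M)\times[-M,t).
\]
We bound the sums of $Z$ over these three families in turn.

Put $t'=\min\{t+k,\ell\}$ and split $R_t^-$ at $r=t'$. The part $[0,t)\times[t',\ell)$ contributes at most $8/k$ by \eqref{eq:far}. By \eqref{eq:mono}, the other part contributes
\[
y(t,t')-y(t,t)+y(0,t)-y(0,t')\le2\varepsilon+y(0,t)-y(0,t').
\]
We have $\sum_t[y(0,t)-y(0,t')]=\sum_{t<k}[y(0,t)-y(0,\ell)]\le k$ and $2\varepsilon\ell\le1$. Therefore
\[
\sum_tZ(R_t^-)\le9k+1.
\]

Next, a point $(s,r)\in[0,\ell)^2$ lies in $\max\{s-r,0\}$ of the rectangles $R_t^+$ and in $\max\{r-s,0\}$ of the rectangles $R_t^-$. By \eqref{eq:key} and \eqref{eq:sum},
\begin{align*}
\sum_t\big[Z(R_t^+)-Z(R_t^-)\big]&=\sum_{s,r\in[0,\ell)}(s-r)z(s,r)\\
&=\sum_{s=0}^{\ell-1}\big[e(s,\ell)-e(s,0)\big]-\sum_{r=0}^{\ell-1}\big[e'(\ell,r)-e'(0,r)\big]\le8 .
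\end{align*}

Finally, $R_t$ is the disjoint union of $R_t^+$, $[\ell,M)\times[0,t)$, and $[t,M)\times[-M,0)$. On the last two rectangles $s-r$ is at least $\ell-t+1$ and $t+1$, respectively. By \eqref{eq:far}, their total contribution over all $t$ is at most $16\sum_{j=1}^\ell1/j\le16(1+2\ln k)\le32k-16$. Altogether,
\begin{equation}\label{eq:total}
\sum_t\big[y(M,t)+y(t,-M)-y(M,-M)-y(t,t)\big]=\sum_tZ(R_t)\le41k-7 .
\end{equation}

\medskip\noindent\textbf{Step 4: Replacing the extreme declarations by $v$.}
A first user with utility $b+Mv$ could declare $v$, and so could a second user with utility $-b+Mv$. Since $\osc(b)\le\beta$, this gives
\[
v\cdot g(v,-b-tv)\le y(M,t)+\frac{\beta+\varepsilon}M,\qquad
v\cdot g(b+tv,v)\le y(t,-M)+\frac{\beta+\varepsilon}M .
\]
Changing the two declarations to $v$ one at a time gives $v\cdot g(v,v)\ge y(M,-M)-2\delta$. Hence
\[
\Gamma_g(v,b+tv)\le Z(R_t)+2/k+6\delta .
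\]
Since $6\delta\ell\le1$, summing over $t$ and using \eqref{eq:total} gives a total of at most $43k$.
\end{proof}

For a profile $d\in A$, let $v_d(a)=1$ if $a_i=d_i$ for at least one $i$, and $v_d(a)=0$ otherwise. We need a single distribution of starting points $b$ that works for all $d$.

\begin{lemma}\label{lem:random}
For every integer $k\ge1$ there is a random vector $b\in\R^A$ with finite support that has the following property. For every $d\in A$ and every $\delta$-manipulation-free two-user rule $g$ with $\delta\le1/(12\cdot16^nk^8)$,
\[
\E_b\,\Gamma_g(v_d,b)\le47/k .
\]
\end{lemma}

\begin{proof}
Put $L=2^nk^3$. For each nonempty $J\subseteq\{1,\dots,n\}$ and each $a_J\in\prod_{i\in J}A_i$, draw $\xi_{J,a_J}$ uniformly from $\{0,\dots,L-1\}$, independently. Let $b(a)=\sum_J\xi_{J,a_J}$. Then $\osc(b)\le\beta:=4^nk^3$, and Lemma~\ref{lem:line} applies to every realization of $b$, with $M=4^nk^4$.

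By inclusion--exclusion, $v_d(a)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\mathbf 1[a_J=d_J]$. So adding $tv_d$ to $b$ amounts to shifting $2^n-1$ of the variables $\xi$ by $\pm t$. For $0\le t<k^2$, the laws of $b$ and $b+tv_d$ are therefore within total variation distance $2^nt/L\le1/k$. Since $\Gamma_g(v_d,\cdot)$ takes values in $[-2,2]$,
\[
\E_b\,\Gamma_g(v_d,b)\le\E_b\,\Gamma_g(v_d,b+tv_d)+4/k .
\]
Average over $t$ and apply Lemma~\ref{lem:line}.
\end{proof}

For $d_i\in A_i$, let $\chi_{d_i}(a)=\mathbf 1[a_i=d_i]$. This is the instruction to play $d_i$. When user $i$ declares it, her regret equals the probability that $a_i\ne d_i$, which is thus at most $\rho_i=(1-w_i)(1-1/m_i)$. Theorem~\ref{thm:robust} therefore follows from the next statement, which uses nothing else about regret.

\begin{theorem*}[Strengthening of Theorem~\ref{thm:robust}]
Let $f$ be $\gamma$-manipulation-free. Suppose that for every $i$ and all declarations $c_{-i}$ of the other users,
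\begin{equation}\label{eq:obey}
\frac1{m_i}\sum_{d_i\in A_i}\ \Pr_{a\sim f(\chi_{d_i},c_{-i})}[a_i\ne d_i]\le(1-w_i)\Big(1-\frac1{m_i}\Big).
\end{equation}
Then $\sum_{i\in I}w_i\le1+200\cdot4^{|I|}\gamma^{1/8}$ for every set $I$ of users.
\end{theorem*}

\begin{proof}
Fix the declarations outside $I$ at zero, restrict the users in $I$ to declarations that depend only on $a_I$, and take the marginal of the outcome on $a_I$. This preserves the hypotheses, so we may assume that $I=\{1,\dots,n\}$. We may also assume $\gamma>0$, since the case $\gamma=0$ then follows by taking a limit.

Put $\theta=(12n\cdot16^n\gamma)^{1/8}$. We prove that
\begin{equation}\label{eq:goal}
\sum_iw_i\le1+94\,n\,2^n\theta .
\end{equation}
This suffices, because $12^{1/8}<1.4$ and $n^{9/8}\le1.25\cdot2^{n/2}$ for all $n\ge1$. Condition \eqref{eq:obey} forces $w_i\le1$, so \eqref{eq:goal} is trivial if $\theta>1$. Otherwise let $k=\lfloor1/\theta\rfloor$. Then
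\[
1/k\le2\theta\qquad\text{and}\qquad n\gamma\le\frac1{12\cdot16^nk^8}\le\frac1k .
\]

Let $d$ be uniform on $A$, and put $\pi=\prod_i(1-1/m_i)\ge2^{-n}$. Every distribution $\sigma$ that does not depend on $d$ satisfies
\begin{equation}\label{eq:mean}
\E_d\,v_d\cdot\sigma=1-\pi .
\end{equation}
Define the improvements over this baseline that are guaranteed by user $j$ alone and by the first $j$ users together:
\begin{align*}
Q_j&=\inf_{c_{-j}}\ \E_d\,v_d\cdot f(v_d,c_{-j})-(1-\pi),\\
P_j&=\inf_{c_{j+1},\dots,c_n}\ \E_d\,v_d\cdot f(v_d,\dots,v_d,c_{j+1},\dots,c_n)-(1-\pi).
\end{align*}
The declarations $c$ do not depend on $d$. We have $P_1=Q_1$, and $P_n\le\pi$ because $v_d\le1$.

\medskip\noindent\textbf{One user.}
User $j$ with utility $v_d$ could declare $\chi_{d_j}$. The resulting distribution does not depend on $d_{-j}$. Averaging first over $d_{-j}$, and then over $d_j$ using \eqref{eq:obey}, gives
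\[
\E_d\big[1-v_d\cdot f(\chi_{d_j},c_{-j})\big]\le(1-w_j)\Big(1-\frac1{m_j}\Big)\prod_{i\ne j}\Big(1-\frac1{m_i}\Big)=(1-w_j)\pi .
\]
Declaring the truth is worse by at most $\gamma$. Hence $Q_j\ge\pi w_j-\gamma$.

\medskip\noindent\textbf{Adding a user.}
Let $j\ge2$, fix $c_{j+1},\dots,c_n$, and define the two-user rule
\[
g(u,u')=f(\underbrace{u,\dots,u}_{j-1},u',c_{j+1},\dots,c_n).
\]
Changing the first $j-1$ declarations to $u$, one at a time, lowers the expectation of $u$ by at most $\gamma\osc(u)$ per change. So $g$ is $n\gamma$-manipulation-free, and Lemma~\ref{lem:random} gives
\[
\E_d\,v_d\cdot g(v_d,v_d)\ge\E_b\,\E_d\big[v_d\cdot g(v_d,-b)+v_d\cdot g(b,v_d)-v_d\cdot g(b,-b)\big]-47/k ,
\]
where $b$ is independent of $d$. Fix $b$ and average over $d$. The first term in the brackets is at least $P_{j-1}+1-\pi$, the second is at least $Q_j+1-\pi$, and the subtracted term equals $1-\pi$ by \eqref{eq:mean}. Taking the infimum over $c_{j+1},\dots,c_n$ yields
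\[
P_j\ge P_{j-1}+Q_j-47/k .
\]

Combining these inequalities,
\[
\pi\ge P_n\ge\pi\sum_jw_j-n\gamma-\frac{47(n-1)}k\ge\pi\sum_jw_j-\frac{47n}k .
\]
Dividing by $\pi\ge2^{-n}$ and using $1/k\le2\theta$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Necessity is Theorem~\ref{thm:robust} with $\gamma=0$ and $I=\{i:w_i>0\}$. Sufficiency is Proposition~\ref{prop:turn} with $\lambda_i=\max\{w_i,0\}$. If $m_i=m$ and $\rho_i=\rho$ for all $i$, the condition reads $1-\rho/(1-1/m)\le1/n$.
\end{proof}

\section{Nearly Manipulation-Free Agents}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
We first bound the supremum from above. Let $n_0$ be the largest integer with $200\cdot4^{n_0}\gamma^{1/16}\le1$. For small $\gamma$ it is positive and of order $\log(1/\gamma)$. Consider $\gamma$-manipulation-free agents with a common regret bound $\rho$ and corresponding control share $w$. Theorem~\ref{thm:robust}, applied to $\min\{n,n_0\}$ users, gives
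\[
w\le\frac{1+\gamma^{1/16}}{\min\{n,n_0\}}\le\frac1n+\frac1{n_0}+\gamma^{1/16}.
\]
Hence
\[
\Big(1-\frac1n\Big)\Big(1-\frac1m\Big)-\rho=\Big(1-\frac1m\Big)\Big(w-\frac1n\Big)\le\frac1{n_0}+\gamma^{1/16}=O\Big(\frac1{\log(1/\gamma)}\Big).
\]

For the matching example, take $n=\lceil8\ln(2/\gamma)\rceil$ and $A_i=\{-1,1\}$. Let $d_i$ be a best reply to uniform play under user $i$'s declaration, and define a signed measure of total mass $1$ by
\[
\tau(a)=2^{-n}\Big(1+\frac2n\sum_jd_ja_j\Big).
\]
Always $\tau(a)\ge-2^{-n}$, and $\tau(a)<0$ only if $\sum_jd_ja_j<-n/2$. By Hoeffding's inequality, the negative part of $\tau$ has mass $\nu\le e^{-n/8}\le\gamma/2$. Let the outcome be $\sigma=\max\{\tau,0\}/(1+\nu)$. The positive and negative parts of $\sigma-\tau$ each have mass $\nu$, so
\begin{equation}\label{eq:clip}
|h\cdot(\sigma-\tau)|\le\nu\osc(h)\qquad\text{for every }h\in\R^A .
\end{equation}

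Consider user $i$, and normalize so that $\osc(u_i)=1$. Her declaration affects $u_i\cdot\tau$ only through the term $\frac2nd_i\,\E_{a\sim U}[a_iu_i(a)]$, which the truth maximizes. By \eqref{eq:clip}, lying gains her at most $2\nu\le\gamma$.

To bound her regret, fix a deviation $\alpha\in\{-1,1\}$ and let $D(a_{-i})=u_i(\alpha,a_{-i})-u_i(-\alpha,a_{-i})$, so that $|D|\le1$. Under $\tau$ the deviation gains
\[
\sum_{a_{-i}}\tau(-\alpha,a_{-i})D(a_{-i})\le\sum_{a_{-i}}\tau(-d_i,a_{-i})D(a_{-i})\le\sum_{a_{-i}}|\tau(-d_i,a_{-i})|\le\frac12-\frac1n+2\nu .
\]
The first inequality is an equality if $\alpha=d_i$. If $\alpha=-d_i$, it holds because $\tau(d_i,a_{-i})-\tau(-d_i,a_{-i})$ is a positive constant and $\sum_{a_{-i}}D(a_{-i})\le0$. By \eqref{eq:clip}, passing from $\tau$ to $\sigma$ adds at most $2\nu$. Therefore
\[
\rho^*(n,2,\gamma)\le\frac12-\frac1n+2\gamma=\frac12\Big(1-\frac1n\Big)-\Big(\frac1{2n}-2\gamma\Big),
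\]
and $\frac1{2n}-2\gamma=\Omega(1/\log(1/\gamma))$.
\end{proof}

This example needs no communication outside the game. The agents can play the profile $d$ in the first round and then follow a common schedule whose empirical distribution tends to $\sigma$.

\section{Agents That Charge Fees}

\begin{proof}[Proof of Theorem~\ref{thm:fees}]
Our constructions work with zero fees, and all our lower bounds follow from Theorem~\ref{thm:robust}. It is thus enough to extend that theorem. We remove the fees by averaging over the scales of the declarations.

Let $f$ be $\gamma$-manipulation-free with fees. For an integer $L\ge2$, define
\[
\tilde f(u)=\E\,f\big(L^{k_1}\hat u_1,\dots,L^{k_n}\hat u_n\big),
\]
where $k_1,\dots,k_n$ are independent and uniform on $\{1,\dots,L\}$. The regret inequalities are linear in the outcome and invariant under positive affine transformations of the declaration. So $\tilde f$ has the same regret bounds as $f$.

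Fix a user $i$ and the other arguments of $f$, and write $F(h)$ for the outcome when she declares $h$. Adding her incentive constraints for two utilities $h$ and $h'$ cancels the fees:
\[
(h-h')\cdot\big(F(h)-F(h')\big)\ge-\gamma\big(\osc(h)+\osc(h')\big).
\]
Take $h=L^k\hat u_i$ and $h'=L^{k-1}\hat u_i'$, and divide by $L^k$. Since $\hat u_i$ and $\hat u_i'$ have range at most $1$,
\[
\hat u_i\cdot F(L^k\hat u_i)\ge\hat u_i\cdot F(L^{k-1}\hat u_i')-\gamma-\frac{1+\gamma}L .
\]
Average over $k=1,\dots,L$. Replacing $k-1$ by $k$ on the right changes the average by at most $1/L$. Averaging also over the other users' scales shows that $\tilde f$ is $\big(\gamma+\frac{2+\gamma}L\big)$-manipulation-free without fees. Apply Theorem~\ref{thm:robust} to $\tilde f$ and let $L\to\infty$.
\end{proof}

\end{document}
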